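# A threshold theorem for binary and higher cardinality codings in genetic algorithms with a fixed mutation rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a suitable coding lets the simple genetic algorithm (GA), with single point crossover and a mutation rate that does not decrease with problem size, do the work of an arbitrary search procedure at polynomial cost. Codings may be redundant and may use a penalty term and exponential fitness scaling, but may not depend on the objective function. We consider procedures with $m$ bits of memory and polynomially many steps, and cardinalities $2^x$ at most polynomial in $m$. The answer depends on the probability, assumed to be below $1/2$, that mutation flips a given bit. Below $(2-\sqrt2)/4\approx0.146$ every alphabet suffices, binary included. From there up to $1/4$ binary fails, and there is an explicit critical exponent: cardinalities that are larger powers of $m$ suffice and smaller powers do not. From $1/4$ on, none suffices. In the negative cases no selection rule helps, even on OneMax. When the selection rule may be chosen freely, we also find the exact exponent of the required population size.

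*Keywords:* Genetic algorithm; Coding; Higher cardinality; Error threshold

## 1. Introduction

A genetic algorithm (GA) works on strings that code for solutions, so its user must choose an alphabet and a coding. Goldberg (1989) recommended the smallest possible alphabet. Antonisse (1989) disputed his argument, and experience often favored larger alphabets (Davis, 1991).

Aytug, Bhattacharrya and Koehler (1996) posed this choice as a question about run time. Using the Markov chain of Nix and Vose (1992), they bounded the time for a GA of cardinality $2^x$ to see an optimum with given confidence, and they derived a trade-off between cardinality and mutation rate. Greenhalgh and Marshall (2000) sharpened the bound. These bounds rely on mutation alone and are never better than blind search, so they cannot show what a good coding achieves. Sharp results for larger alphabets exist for particular algorithms and functions (for example, Doerr, Doerr and Kötzing, 2016).

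The main obstacle at a fixed mutation rate is the error threshold (Eigen, 1971; Cerf, 2015). A population of polynomial size cannot pass on more than logarithmically many prescribed digits intact. Lehre (2010) and Doerr (2021) proved general lower bounds of this kind without crossover. Oliveto and Witt (2015) proved a lower bound with crossover for OneMax. Watkins (2008) found, in simple breeding models, that recombination combined with redundant codes increases the information that can be maintained. Hledík, Barton and Tkačik (2022) bounded the rate at which selection accumulates information. Meyerson, Qiu and Miikkulainen (2022) showed that expressive codings let simple operators imitate arbitrary offspring distributions. None of these results says at which mutation rates, and with which alphabets, a GA can carry out a long search.

In this paper we answer that question. Let $\lambda$ be the correlation between a bit and its mutated copy. If $2\lambda^2>1$, the binary simple GA can reproduce any search procedure with polynomial overhead. This includes any GA with any other alphabet and mutation rate. If $2\lambda^2\le1<2\lambda$, the binary GA cannot do so under any coding, but a GA of sufficiently high cardinality can, and we find the critical exponent of that cardinality. If $2\lambda\le1$, no alphabet of polynomial size is enough. The positive results are coding theorems and not practical recipes. The coding contains the logic of the procedure, selection is very strong, and the polynomials have high degree.

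Several ideas come from elsewhere. The form of the result follows von Neumann (1956) on computing with noisy components. The condition $2\lambda^2>1$ is that of Kesten and Stigum (1966), and it appears in the bound of Evans and Schulman (1999) for noisy circuits. Mossel (2001) showed that large alphabets relax it to $2\lambda>1$ for broadcasting on binary trees. Hierarchical assembly by crossover is the idea behind the Royal Road functions (Mitchell, Forrest and Holland, 1992). Feldman (2008) stored the state of an algorithm in a genome and let selection answer its queries, and Kanade (2011) used recombination to collect answers in parallel. In their models the mutation operator is designed as part of the construction. Here it is fixed, and it corrupts a constant fraction of the digits in every generation.

Section 2 gives the model. Section 3 derives a lower bound valid for all codings, and Section 4 constructs a coding. Section 5 combines the two to compare alphabets, and Section 6 is a summary.

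## 2. Notation

Let

- $K=2^x$ be the size of the alphabet $\Sigma=\{0,\dots,K-1\}$,
- $\gamma\ge2$, $n$ and $\chi>0$ be the string length, population size and crossover rate,
- $\mu$ be the mutation rate, with $0<\mu<(K-1)/K$,
- $\lambda=1-K\mu/(K-1)$, so that $0<\lambda<1$,
- $\eta_j=\lambda^{2j}\big/\big(\lambda^j+(1-\lambda^j)/K\big)$ for $j=0,1,\dots$,
- $\Phi(n)=\max\{2^j\eta_j: 8^j\le n\}$,
- $D(\cdot\|\cdot)$ be relative entropy, and
- $H(\nu,\nu')=\big(\sum_a(\sqrt{\nu(a)}-\sqrt{\nu'(a)})^2\big)^{1/2}$ be Hellinger distance.

In Sections 3 and 4, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\lambda$ and $\chi$. From the definition, $\eta_0=1$ and

$$\lambda^2\eta_j\le\eta_{j+1}\le\lambda\eta_j,\qquad \tfrac12\min\{\lambda^j,K\lambda^{2j}\}\le\eta_j\le\min\{\lambda^j,K\lambda^{2j}\}.\tag{1}$$

### 2.1. Preliminaries

Generation 0 consists of $n$ independent uniform strings in $\Sigma^\gamma$. For each later generation, a *selection rule* supplies a probability distribution on the members of the previous one. The $n$ children are then produced independently, as follows.

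1. A left and a right parent are drawn independently from that distribution.
2. With probability $\chi$, a cut is chosen uniformly from $\{1,\dots,\gamma-1\}$. The child takes the digits up to the cut from the left parent and the rest from the right parent. Otherwise it copies the left parent.
3. Each digit independently, with probability $\mu$, is replaced by a uniformly chosen different symbol.

Equivalently, mutation keeps a digit with probability $\lambda$ and otherwise *redraws* it uniformly from $\Sigma$. Thus a given bit of a digit is flipped with probability $(1-\lambda)/2$, for every $K$.

A general selection rule may depend on the whole history of the run. The *simple GA* selects in proportion to a fixed positive fitness function. It is the chain of Aytug, Bhattacharrya and Koehler (1996). Each generation costs $n$ evaluations.

A problem has a finite solution set $Y$ and an unknown objective $f:Y\to\{0,\dots,R\}$. A *coding* consists of a length $\gamma$, a decoder $d:\Sigma^\gamma\to Y\cup\{\bot\}$, a real penalty term $h$ on $\Sigma^\gamma$, and a scaling constant $\Lambda>1$. None of these may depend on $f$. With $f(\bot)=0$, the fitness of a string $s$ is

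$$F(s)=\Lambda^{f(d(s))+h(s)}.$$

An evaluation therefore calls $f$ at most once and retains nothing from earlier evaluations.

A *procedure with $m$ bits and $T$ steps* starts in a fixed state $\sigma_1\in\{0,1\}^m$. In state $\sigma$ it tests whether $f(y(\sigma))\ge\theta(\sigma)$, where $y(\sigma)\in Y$ and $\theta(\sigma)\in\{1,\dots,R\}$. On receiving the answer $a\in\{0,1\}$ it moves to $\operatorname{next}(\sigma,a)$. Its successive states are $\sigma_1,\dots,\sigma_T$, and they include a step counter. A run of a GA *reproduces* the procedure if every $y(\sigma_r)$ is the decoding of an evaluated string. In particular, the GA then sees an optimum whenever the procedure does.

A value of $f$ can be found with $\lceil\log_2(R+1)\rceil$ tests. A randomized algorithm becomes a procedure once its coin tosses are drawn, which can be done independently of $f$. So the definition covers all black-box search algorithms, including GAs.

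We use the chain rule, convexity and data processing for $D$, and the inequality $H^2\le D$.

## 3. Derivation of the lower bound

We first bound the rarity of any set that a GA can find. Lemma 3.1 shows that influence exerted $j$ generations ago is discounted by about $\eta_j$. Lemma 3.2 bounds that influence by the size of an ancestral tree. Lemma 3.3 shows that the tree cannot keep doubling once its width passes $n^{1/3}$.

**Theorem 3.1.** *Let $A$ contain at most a fraction $e^{-k}$ of $\Sigma^\gamma$. If a GA with any selection rule sees a member of $A$ within $W$ evaluations with probability at least $\delta$, then*

$$k\le C\,\ln K\,\ln^3(2n)\,\big(\Phi(n)+\ln(W/\delta)\big).$$

**Proof.** Let $P$ be the law of the run. Some fixed member $X$ of some generation $t$ has $P(X\in A)=e^{-\Delta}$ with $\Delta\le\ln(W/\delta)$. Let $Q$ be $P$ conditioned on $X\in A$, so that $D(Q\|P)=\Delta$.

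Record the mutation of a digit as $*$ if it is kept, and as the new symbol if it is redrawn. Regard all digits of generation 0 as redrawn. Position $l$ of $X$ descends from one member of generation $t-j$. Let $\xi_j(l)$ be that member's record at position $l$. Then $X(l)$ is the first entry of $\xi_0(l),\dots,\xi_t(l)$ other than $*$.

The *reference law* of this array has independent entries. In rows $j<t$ an entry is $*$ with probability $\lambda$ and otherwise uniform on $\Sigma$. In row $t$ it is uniform on $\Sigma$. Let $D_j$ be the relative entropy of the $Q$-law of $(\xi_j,\dots,\xi_t)$ from the reference law. Put $D_{t+1}=0$ and $b_j=D_j-D_{j+1}\ge0$. Let $D_X$ be the relative entropy of the $Q$-law of $X$ from the uniform law. Since $Q(X\in A)=1$, we have $D_X\ge k$.

Fix $\rho\in[\sqrt\lambda,1)$ and put $\omega_j=\rho^{-j}\eta_j$. By (1), $\omega_{j+1}\le\sqrt\lambda\,\omega_j$.

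**Lemma 3.1.** *For any law of the array,*

$$D_X\le\frac{2+\ln K}{1-\rho}\sum_{j=0}^t\omega_jb_j.\tag{2}$$

**Proof.**

*Case 1. The array has one column.* Let $u$ be uniform on $\Sigma$ and let $M\nu=\lambda\nu+(1-\lambda)u$. Let $\nu_j$ be the law of the first entry of $\xi_j,\dots,\xi_t$ other than $*$, and put $\nu_{t+1}=u$. Compare the law of $(\xi_j,\dots,\xi_t)$ with the law obtained by replacing $\xi_j$ by an independent reference entry. Their relative entropy is $b_j$, so data processing gives $H^2(\nu_j,M\nu_{j+1})\le b_j$.

On $[0,1]$, the derivative of $z\mapsto(\lambda^jz^2+(1-\lambda^j)/K)^{1/2}$ increases to $\sqrt{\eta_j}$. Hence $H(M^j\nu,M^j\nu')\le\sqrt{\eta_j}\,H(\nu,\nu')$. The triangle and Cauchy–Schwarz inequalities give

$$H(\nu_0,u)\le\sum_{j=0}^tH(M^j\nu_j,M^{j+1}\nu_{j+1})\le\sum_j\sqrt{\eta_jb_j}\le\Big(\frac1{1-\rho}\sum_j\omega_jb_j\Big)^{1/2}.$$

It remains to use $D(\nu\|u)\le(2+\ln K)H^2(\nu,u)$ (Birgé and Massart, 1998). To verify this, note that $2z^2\ln z-z^2+1$ and its derivative vanish at 1, and its second derivative is at most $4+2\ln K$ on $(0,\sqrt K]$. So it is at most $(2+\ln K)(z-1)^2$ on $[0,\sqrt K]$. Set $z=\sqrt{K\nu(a)}$ and average over $a\in\Sigma$.

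*Case 2. The array has several columns.* We use the standard tensorization argument. Write $c_j$ for the coefficient of $b_j$ in (2). Then (2) reads

$$D_X+\sum_{j=1}^t(c_{j-1}-c_j)D_j\le c_0D_0,$$

and all coefficients are nonnegative. Apply Case 1 to the conditional law of column $l$ given the earlier columns, take expectations, and sum over $l$. The right sides sum to $c_0D_0$ by the chain rule. Each term on the left sums to at least the corresponding term for the whole array, by the chain rule and convexity. □

We now define the ancestral tree of $X$. A node at depth $j$ is a member of generation $t-j$ together with an interval of positions. The root is $X$ with $\{1,\dots,\gamma\}$. A node at depth $j<t$ *splits* if its member's cut separates two positions of its interval. It then has two successors, namely the two parents with the parts of the interval that they supplied. Otherwise it has one successor, the parent that supplied the whole interval. The intervals at each depth partition the positions. Let $N_j\le2^j$ be the number of nodes at depth $j$.

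**Lemma 3.2.** $b_j\le\Delta+2\ln n\sum_{i<j}E_QN_i$.

**Proof.** Let $\Xi$ be the $n\times\gamma$ array of mutation records of generation $t-j$. Let $G$ consist of the history before that generation, that generation's choices of parents, and the crossover decisions and cuts of all generations. Under $P$, $\Xi$ is independent of $G$. The chain rule gives

$$E_Q\,D(Q_{\Xi|G}\|P_\Xi)\le\Delta.$$

Let $\Pi$ list the indices of the two parents of every node of depth less than $j$. Conditioning also on $\Pi$ increases the left side by the conditional mutual information of $\Xi$ and $\Pi$, which is at most the entropy of $\Pi$ given $G$. The cuts and the entries of $\Pi$ for depths less than $i$ determine the nodes at depth $i$. The entries for depth $i$ then have at most $n^{2N_i}$ possible values. So this entropy is at most $2\ln n\sum_{i<j}E_QN_i$.

Finally, $(G,\Pi)$ determines $\xi_{j+1},\dots,\xi_t$. It also determines which entry of each column of $\Xi$ belongs to $\xi_j$. Data processing and convexity give $b_j\le E_QD(Q_{\Xi|G,\Pi}\|P_\Xi)$. □

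**Lemma 3.3.** $\displaystyle\sum_j\omega_jE_QN_j\le C\Big(\Delta+\sum_{j\ge0}\omega_j\min\{2^j,n^{1/3}\}\Big)$.

**Proof.** Put $g=\lambda^{-1/4}$ and fix an integer $r\ge1$ with $1+g^{-r}\le g$. The *delay* of a node is the number of steps along its successors to the first splitting node. It is 0 if the node itself splits. We set it to $r$ if it exceeds $r$ or there is no such node. Call a node *heavy* if it splits and both successors have delay less than $r$. Let $N_j^*$ count the heavy nodes at depth $j$.

Give each node the weight $g^{-\text{delay}}$. If a node is not heavy, its successors have at most $g$ times its weight in total. A heavy node has weight 1, and its successors have total weight at most $2\le g+1$. So the total weight $w_j$ at depth $j$ satisfies $w_{j+1}\le gw_j+N_j^*$. Also $w_0\le1$ and $N_j\le g^rw_j$. Since $g\sqrt\lambda<1$, summing geometric series gives

$$\sum_j\omega_jN_j\le C\Big(1+\sum_j\omega_jN_j^*\Big).\tag{3}$$

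Fix $j<t$ and condition, under $P$, on the history before generation $t-j$. The *recent cuts* of a potential parent are its own cut and those of its ancestors at most $r-1$ generations earlier. There are at most $2^r-1$ of them. Give each cut position a mass equal to the probability that a child is cut there, plus the probability that it is a recent cut of a selected parent. The total mass is at most $2^r$.

Scan the cut positions from left to right, and mark a position whenever the mass accumulated since the last mark exceeds $n^{-1/3}$. There are at most $2^rn^{1/3}$ marks, and each run of unmarked positions has mass at most $n^{-1/3}$.

Call a child *lucky* if one run contains its cut and a recent cut of each parent. The cut and the two parents are independent. So the children are lucky independently, each with probability at most $n^{-2/3}$. The number $V$ of lucky children satisfies $E_Pe^V\le\exp(2n^{1/3})$, and therefore

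$$E_QV\le\ln E_Qe^V\le\Delta+2n^{1/3}.$$

A heavy node at depth $j$ either has a marked cut position inside its interval or has a lucky member. The intervals are disjoint, so each mark and each member accounts for at most one heavy node. Hence $N_j^*\le2^rn^{1/3}+V$. As $N_j^*\le2^j$ also, we get $E_QN_j^*\le\Delta+C\min\{2^j,n^{1/3}\}$. Substitute this into (3). □

Combining the three lemmas, and using $\sum_{j>i}\omega_j\le C\omega_i$, we get

$$k\le\frac{C\ln K\,\ln(2n)}{1-\rho}\Big(\Delta+\sum_j\omega_j\min\{2^j,n^{1/3}\}\Big).$$

Let $j_0=\lfloor\log_8n\rfloor$ and take $\rho=\max\{\sqrt\lambda,\,1-1/(j_0+2)\}$. Then $\rho^{-j_0}\le e$ and $1/(1-\rho)\le C\ln(2n)$. Each term of the sum with $j\le j_0$ is at most $e\Phi(n)$. The remaining terms decrease geometrically and total at most $C\Phi(n)$. This proves Theorem 3.1. □

Without crossover there are no heavy nodes, and the same proof gives the bound with $\Phi(n)$ replaced by 1. Crossover is therefore essential in the next section.

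## 4. Construction of the coding

In one generation, selection can correct only a few digits of any one string. Different strings can correct different digits, however, and $J$ generations of crossover can collect $2^J$ corrected digits in one string. These digits are mutated on the way, but together they still hold about $2^J\eta_J$ bits. We store the state of the procedure in them and renew it every $J+2$ generations.

Lemma 4.1 gives the storage code. Lemma 4.2 analyzes an idealized process in which strings carry short error-free tags. Lemma 4.3 realizes that process with a fixed fitness function.

**Theorem 4.1.** *There is a constant $C$ with the following property. Consider a procedure with $m$ bits and $T$ steps. Let $0<\varepsilon\le1/2$, let $J\ge2$ be an integer, put $Z=2^JKT/\varepsilon$, and suppose that*

$$2^J\eta_J\ge C\,m\ln Z.\tag{4}$$

*Then there are a coding and a population size, with $\gamma,n,\Lambda\le Z^C$, such that for every $f$ the simple GA reproduces the procedure within $(J+2)T$ generations with probability at least $1-\varepsilon$.*

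**Proof.** Put $B=2^J$ and $t=(J+2)T$. Each of $B$, $K$, $t$ and $1/\varepsilon$ is at most $Z$, and $m\le B$ by (4).

A state is stored in $B$ *data digits*. Each of its bits is repeated in $\lfloor B/m\rfloor$ digits as the symbol 0 or 1, and leftover digits are 0. This is the *codeword* of the state. A bit is read as 1 if the symbol 1 occurs more often than the symbol 0 among its digits, and as 0 otherwise.

**Lemma 4.1.** *If each digit of a codeword is independently mutated $j\ge1$ times, the state is misread with probability at most $m\exp(-\lfloor B/m\rfloor\eta_j/4)$.*

**Proof.** A digit shows the correct bit with probability $\alpha=\lambda^j+(1-\lambda^j)/K$ and the opposite bit with probability $\alpha'=\alpha-\lambda^j$. Let $U$ be $-1$ in the first case, $1$ in the second, and $0$ otherwise. Then

$$E(\alpha/\alpha')^{U/2}=1-(\sqrt\alpha-\sqrt{\alpha'})^2\le1-\frac{\lambda^{2j}}{4\alpha}=1-\frac{\eta_j}4.$$

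A bit can be misread only if the values $U$ of its digits have a nonnegative sum. Apply Markov's inequality and sum over the bits. □

**The tagged process.** A *body* consists of $B$ *cells*. Each cell has a data digit, a spare digit, and a *guard* of $L$ digits. The *pattern* of a block of digits is the vector of their parities. A parity is unchanged after one mutation with probability $p=(1+\lambda)/2$, and after two with probability $p'=(1+\lambda^2)/2<p$. A guard *matches* a pattern if its own pattern agrees with it in at least $(p+p')L/2$ places.

The process has generations $0,\dots,t-1$ of $n$ bodies each, and generation 0 is uniform. Each generation has at most $2B$ *roles*. Independently of everything else, a body receives at most one role, each with probability $\varphi$. In generation 0 this probability is $\varphi_0$.

A body with a role is a *candidate*. It carries a *tag*, which includes the role and is a function of the generation, role and body. A candidate is accepted or rejected by the rules below. The accepted candidates of highest *score* are the *winners*.

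The next generation is bred as in the GA, with two changes. Parents are uniform among the winners, and a cut is uniform among the $B-1$ boundaries between cells. If there is no crossover, the left parent counts as both parents. The process stops if there are no winners.

The generations form $T$ rounds. A round has one reading generation, one writing generation, and $J$ merging generations. Unless stated otherwise, a candidate has score 0 and decodes to $\bot$.

*Reading.* The roles are the pairs $(i,a)$, where $i$ is a cell and $a\in\{0,1\}$. Such a role *names* $i$. Let $\sigma$ be the state read from the candidate's data digits, except that $\sigma=\sigma_1$ in generation 0. The tag records the $i$-th digit $z$ of the codeword of $\operatorname{next}(\sigma,a)$. It also records the data digit, spare digit and guard pattern of cell $i$. Every candidate is accepted. If $a=1$, it decodes to $y(\sigma)$ and has score $f(y(\sigma))-\theta(\sigma)+\frac12$.

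*Writing.* The roles are the cells $i$. Acceptance requires that one parent names $i$ and the other names $i+1$ modulo $B$. Suppose the parent naming $i$ recorded $z$, the data digit $v$ and the spare digit $v'$. We also require that guard $i$ matches that parent's recorded pattern, and that the data and spare digits of cell $i$ are

$$(z,v')\ \text{ if }v\ne z,\qquad (z,v'\oplus1)\ \text{ if }v=z.$$

In both cases exactly one of the two recorded digits has changed, to a prescribed value. The new tag records the current pattern of guard $i$.

*Merging at level $j=1,\dots,J$.* The roles are the dyadic intervals $I$ of $2^j$ cells. Acceptance requires that the roles of the left and right parents are the left half $I'$ and the right half $I''$ of $I$. It also requires that the last guard of $I'$ and the first guard of $I''$ match the patterns recorded by these parents. The new tag records the current patterns of the first and last guards of $I$.

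**Lemma 4.2.** *There are $\nu=Z^{O(1)}$ and $L=O(\ln Z)$ such that the following holds when the constant in (4) is large enough. If*

$$\nu\le n\varphi\le2\nu\quad\text{and}\quad n\varphi_0\ge\nu,\tag{5}$$

*then, with probability at least $1-\varepsilon/2$, every $y(\sigma_r)$ is the decoding of an accepted candidate.*

**Proof.** Take $\nu=\lceil C_1Z^6\rceil$ and $L=\lceil C_2\ln Z\rceil$. We choose $C_1$ first, then $C_2$, then the constant in (4). The expected number of candidates after generation 0 is at most $4Z^2\nu$.

Call every reading candidate *proper*. An accepted writing candidate with role $i$ is proper if cell $i$ came from the parent naming $i$. An accepted merging candidate is proper if its cut lies between $I'$ and $I''$. We define three kinds of failure, and bound each on the event that no failure occurred in an earlier generation.

*Case 1. The number of proper candidates of some role is not within a factor $e^{\pm\zeta}$ of its conditional mean, where $\zeta=1/(8B)$.*

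Let $q_i$ or $q_I$ be the fraction of the previous winners that name $i$ or have role $I$. Let $\pi$ be the probability that a guard matches its former pattern after one mutation. For large $C_2$ we have $\pi\ge1/2$. Given the past, each count is binomial. Its mean is $n\varphi$ or $n\varphi_0$ for reading. For writing and merging the means are

$$n\varphi\,\chi\pi\,\frac{(1-\mu)\mu}{K-1}\,q_iq_{i+1}\qquad\text{and}\qquad n\varphi\,\frac{\chi\pi^2}{B-1}\,q_{I'}q_{I''}.\tag{6}$$

The first formula holds because, for every cut, exactly one order of the two parents makes cell $i$ come from the parent naming $i$.

Within a generation, only the factors $q$ in (6) depend on the role. Consider the logarithm of the ratio of the largest count to the smallest. Without failures, it is at most $2\zeta$ after reading. In each of the next $J+1$ generations it is at most doubled and then increased by $2\zeta$. It therefore stays below $2\zeta\cdot2^{J+2}=1$, and every $q$ is at least $1/(3B)$.

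Since $(1-\mu)\mu/(K-1)\ge\lambda(1-\lambda)/K$, every mean is at least $c\nu/(B^3K)$. By Chernoff's bound a given count fails with probability at most $2\exp(-cC_1Z)$. There are at most $2Z^2$ counts, so the total is at most $\varepsilon/6$ for large $C_1$.

*Case 2. An accepted candidate is not proper.*

In this case some tested guard came from one parent but matched the pattern recorded by the other. The two parents have different roles, and the guard lies outside the cell or interval of the parent that supplied it. Its mutation at that parent's birth affected no tag, acceptance or score in that generation.

Condition on the history up to the choice of the child's parents, cut and role, omitting that one mutation. The recorded pattern is then known, and the child's guard is obtained from a known guard by two independent mutations. If the parent belongs to generation 0, omit its initial guard instead, so that the child's guard is uniform. Either way, the places agree with the recorded pattern independently, each with probability at most $p'$.

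By Hoeffding's inequality a match has probability at most $\exp(-(p-p')^2L/2)$. The sum over candidates is at most $\varepsilon/6$ for large $C_2$.

*Case 3. A reading candidate in round $r$ reads a state other than $\sigma_r$.*

This cannot happen in round 1. Suppose round $r$ has no failure. The score of its reading candidates with $a=1$ is positive if $f(y(\sigma_r))\ge\theta(\sigma_r)$ and negative otherwise. So the winners are exactly the candidates with the correct answer. Every writing winner with role $i$ then holds the $i$-th digit of the codeword of $\sigma_{r+1}$.

All merging winners are proper. Hence data digit $i$ of any reading candidate in round $r+1$ descends from such a writing winner through $J+1$ mutations. The merging rules never inspect data digits, and roles are independent of bodies. So these mutations are independent of the ancestry and of the absence of failures in round $r$.

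By Lemma 4.1 and (1), the candidate misreads with probability at most $m\exp(-\lambda^2B\eta_J/(8m))$. By (4), the sum over candidates is at most $\varepsilon/6$.

If there is no failure, every round has reading candidates with $a=1$, and they decode to $y(\sigma_r)$. □

**Lemma 4.3.** *There are a coding and a population size with $\gamma,n,\Lambda=Z^{O(1)}$, and values $\varphi,\varphi_0$ satisfying (5), with the following property. For every $f$, the simple GA can be coupled with the tagged process so that, with probability at least $1-\varepsilon/2$, every accepted candidate is the body of a string of the same generation with the same decoding.*

**Proof.** The set $\Theta$ of possible tags has size $Z^{O(1)}$. For $-1\le\tau<t$ and $\vartheta\in\Theta$, choose words $v(\tau,\vartheta)\in\{0,1\}^\ell$ at pairwise Hamming distance at least $\ell/3$. A greedy choice works if $e^{\ell/18}\ge(t+1)|\Theta|$. With $v=v(\tau,\vartheta)$ and $\bar v$ its complement, put

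$$w(\tau,\vartheta)=\begin{cases}(v,v)&\text{if }\lfloor\tau/2\rfloor\text{ is even},\\ (v,\bar v)&\text{if }\lfloor\tau/2\rfloor\text{ is odd}.\end{cases}$$

Distinct words $w$ are at distance at least $2\ell/3$. Words with times $\tau$ and $\tau-2$ are at distance *exactly* $\ell$, whatever their tags.

A string consists of the following parts, in order:

- a left register, with slots 0 and 1 of $2\ell$ digits each;
- the $B$ cells, separated by *gaps* of $S-1$ ignored digits, so that each gap has $S$ cut positions;
- a right register of the same form as the left;
- a *seal* of $\ell'$ digits;
- $b=8\ell+\ell'$ *lottery fields* of $\ell''$ digits each.

Say that a string is *dated* $\tau\in\{0,\dots,t-1\}$, with a given role and parent tags $\vartheta',\vartheta''$, if the following conditions hold. Here $\vartheta$ is the tag determined by $\tau$, the role and the body.

1. In both registers, slot $\tau\bmod2$ has pattern $w(\tau,\vartheta)$.
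2. The other slot has pattern $w(\tau-1,\vartheta')$ in the left register and $w(\tau-1,\vartheta'')$ in the right.
3. All digits of the seal are even.
4. If $\tau\ge1$, every lottery field has an even digit sum.

A dated string determines its date, role and parent tags. So the rules of the tagged process can be applied to the string alone. If they accept it, give it their decoding and define $h$ by

$$f(d(s))+h(s)=2R(\tau+1)+\text{score}.$$

This $h$ does not depend on $f$. All other strings have $d=\bot$ and $h=0$. Scores are multiples of $\frac12$ and have absolute value less than $R$. Thus an accepted string dated $\tau$ is fitter than every string with an earlier date, and than every rejected or undated string.

Modify the GA in three ways. Select uniformly among the fittest members. Condition every cut to fall in a gap. Condition every mutated lottery field to contain a redrawn digit, which makes the parities of the field sums independent fair bits. We bound the effect of these changes at the end.

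In generation 0, a string is dated 0 with a given role with probability $\varphi_0=|\Theta|^22^{-8\ell-\ell'}$, whatever its body. It has a later date with probability at most $2^{-\ell'-b}$.

Now let both parents be dated $\tau-1$. The child inherits its left register from the left parent and its right register from the right parent, with our convention when there is no crossover. To be dated $\tau$ with a given role and its true parent tags, it must keep the pattern of one slot in each register and flip exactly $\ell$ prescribed parities in the other. Put $\kappa=p^{3\ell}(1-p)^\ell$. This event has probability

$$\varphi=\kappa^2p^{\ell'}2^{-b},$$

whatever the parents, the cut and the mutated body.

Call any other way of obtaining a date of at least $\tau$ in generation $\tau$ a *false date*. For $\tau\ge1$, it requires both slots of some register to change, which takes at least $4\ell/3$ flips. The other register needs at least $\ell$ flips. A child therefore has a false date with probability at most

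$$t|\Theta|^3\varphi\Big(\frac{1-p}p\Big)^{\ell/3}.$$

Until the first false date, or until the tagged process stops, the correctly dated strings of the modified GA evolve exactly as the candidates of the tagged process.

Take $n=\lceil\nu/\varphi\rceil$. Since $\varphi\le\varphi_0$, condition (5) holds. Choose $\ell=O(\ln Z)$ large enough for the words $v$ to exist and for the first inequality below. Then choose $\ell'=O(\ln Z)$ to satisfy the second:

$$2\nu t^2|\Theta|^3\Big(\frac{1-p}p\Big)^{\ell/3}\le\frac\varepsilon{10},\qquad 2\nu\kappa^{-2}(2p)^{-\ell'}\le\frac\varepsilon{10}.$$

The first expression bounds the probability of a false date after generation 0. The second is at least $n2^{-\ell'-b}$, so it bounds the probability of a false date in generation 0. These choices give $n=Z^{O(1)}$, independently of $\ell''$, $S$ and $\Lambda$.

Let $\gamma_0$ be the number of cut positions outside the gaps, which does not depend on $S$. The three modifications change the law of the run, in total variation, by at most

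$$2n^2t\Lambda^{-1/2}+nt\gamma_0/S+ntb\lambda^{\ell''}.$$

Choose $\ell''=O(\ln Z)$, and then $S,\Lambda=Z^{O(1)}$, so that each term is at most $\varepsilon/10$. The five errors total at most $\varepsilon/2$. □

Lemmas 4.2 and 4.3 together prove Theorem 4.1. □

The coding is explicit. Apart from calls to $y$, $\theta$ and $\operatorname{next}$, the functions $d$ and $h$ can be computed in time polynomial in $Z$ and $\log R$.

## 5. Binary versus higher cardinality codings

We can now say which alphabets are adequate at a given mutation rate. Fix $\lambda$, $\chi$ and a confidence level $0<\delta<1$. Let $K=K(m)$ be a power of 2 with

$$\frac{\ln K}{\ln m}\to\beta\in[0,\infty)\qquad(m\to\infty).$$

Every fixed alphabet has $\beta=0$. Call $K$ *universal* if, for each fixed $a\ge1$ and all large $m$, every procedure with $m$ bits and at most $m^a$ steps has a coding and a population size with which the simple GA reproduces it. This must happen for every $f$, with probability at least $\delta$, within $m^{O(1)}$ evaluations. For $\lambda>1/2$ put

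$$\beta_c=\frac{\ln(1/\lambda)}{\ln(2\lambda)}.$$

**Theorem 5.1.**

*(a) If $\lambda>1/\sqrt2$, then $K$ is universal. In particular $K=2$ is universal.*

*(b) If $1/2<\lambda\le1/\sqrt2$, then $K$ is universal when $\beta>\beta_c$ and is not universal when $\beta<\beta_c$.*

*(c) If $\lambda\le1/2$, then $K$ is not universal.*

*In the negative cases there is $c>0$ such that the following holds for large $m$. Take any family of at least $2^{m/2}$ objectives with pairwise disjoint sets of optima, any coding, any population size and any selection rule. For at least half of the objectives, more than $\exp(m^c)$ evaluations are needed to see an optimum with probability $\delta$.*

**Proof.** Write $j=u\log_2m$. By (1), uniformly in $j$,

$$2^j\eta_j=m^{\psi(u)+o(1)},\qquad\psi(u)=\min\{u\log_2(2\lambda),\ \beta+u\log_2(2\lambda^2)\}.\tag{7}$$

In case (a), $\psi$ increases without bound. In case (b), its maximum is attained where the two lines meet, at $u=\beta/\log_2(1/\lambda)$, and equals $\beta/\beta_c$. In case (c), $\psi\le0$.

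*Case 1. $\psi(u)>1$ for some $u$.* Take $J=\lceil u\log_2m\rceil$ and $\varepsilon=\min\{1-\delta,1/2\}$. Then $Z=m^{O(1)}$ and (4) holds for large $m$. Theorem 4.1 shows that $K$ is universal.

*Case 2. $\sup\psi<1$.* There is $0<c_0\le1/2$ such that $\Phi(n)\le m^{1-c_0}$ for all $n$, once $m$ is large. The sets of strings that decode to optima of the different objectives are disjoint. So at least half of them have density at most $2^{1-m/2}$. Suppose one of these is found with probability $\delta$ in $W\ge n$ evaluations. Theorem 3.1 gives

$$m=O\big(\ln m\,\ln^3(2W)\,(m^{1-c_0}+\ln(W/\delta))\big).$$

For large $m$ this is impossible if $W\le\exp(m^{c_0/4})$.

To see that universality fails, take the OneMax family on $\lceil m/2\rceil$ bits, in which $f_z(y)$ counts the agreements of $y$ with a hidden string $z$. A procedure can find the value of a starting point and then try flipping each bit in turn, keeping improvements. For large $m$ it uses at most $m$ bits and $m$ steps, and it tests the optimum. □

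Higher cardinality can help even when binary is universal, because it can lower the population size required. We determine this effect exactly when the selection rule may be designed along with the coding.

**Theorem 5.2.** *In the positive cases of Theorem 5.1, put*

$$u^*=\max\Big\{\frac1{\log_2(2\lambda)},\frac{1-\beta}{\log_2(2\lambda^2)}\Big\}\ \text{ in case (a)},\qquad u^*=\frac1{\log_2(2\lambda)}\ \text{ in case (b)}.$$

*Fix $a\ge1$, and allow any selection rule that learns about $f$ only through the evaluated strings. The least population size with which every procedure with $m$ bits and at most $m^a$ steps can be reproduced, for every $f$ with probability at least $\delta$ within $m^{a+1}$ generations, is $m^{3u^*+o(1)}$. The lower bound holds for any polynomial number of generations, and it applies to the simple GA.*

**Proof.** We have $\psi(u^*)=1$, and $\psi$ is strictly increasing from 0 to a point beyond $u^*$.

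For the lower bound we may assume that $n$ is polynomial in $m$. Applying Theorem 3.1 to the OneMax family gives $\Phi(n)\ge m^{1-o(1)}$. By (7), $\log_8n\ge(u^*-o(1))\log_2m$.

For the upper bound, fix $u$ slightly above $u^*$ and put $J=\lceil u\log_2m\rceil$ and $\gamma=B=2^J$. Read digits modulo $\min\{K,B\}$. This leaves $\lambda$ unchanged. By (1) and $2\lambda>1$, it reduces $\eta_J$ by at most a factor 2. Decode a string to $y(\sigma)$, where $\sigma$ is read as in Lemma 4.1, and take $h=0$.

Suppose the selection rule knows $\sigma_r$. In the next generation, each child agrees with the codeword of $\sigma_r$ at a given position with probability at least $(1-\lambda)/B$. For each position the rule designates one such child.

In each of the following $J$ generations, the rule selects uniformly among the designated members. For each dyadic interval of the next length, it designates the first child whose parents were designated for the two halves, in order, and whose cut lies between the halves. Each child qualifies with probability at least $\chi/B^3$. With $n=O(B^3\ln m)$, all designations in all $T$ rounds succeed with probability $1-o(1)$.

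These last $J$ choices ignore the mutations. So the final designated string is the codeword with each digit independently mutated $J$ times. By Lemma 4.1 and (7), it decodes to $y(\sigma_r)$ except with superpolynomially small probability. Its fitness then gives the rule $\sigma_{r+1}$. The population size is $m^{3u+o(1)}$, and we let $u$ decrease to $u^*$. □

For a fixed alphabet, Theorem 5.1 says that $K$ is universal exactly when

$$\mu<\Big(1-\frac1{\sqrt2}\Big)\frac{K-1}K.$$

The right side is about $0.146$ for $K=2$ and $0.220$ for $K=4$. Fixed alphabets with the same $\lambda$ also have the same exponent in Theorem 5.2. In this sense the rate corresponding to a binary rate $\mu_2$ is $\mu_K=2\mu_2(K-1)/K$.

The worst-case bound of Aytug, Bhattacharrya and Koehler (1996) leads instead to $\mu_K=\mu_2^x(2^x-1)$. Their example pairs $\mu_2=0.2$ with $\mu_4=0.12$. These rates give $\lambda=0.6$ and $\lambda=0.84$, so the second GA is universal and the first is not.

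If the probability of flipping a bit is held at $0.2$, no fixed alphabet is universal. Here $\beta_c\approx2.80$, so digits of $\lceil3\log_2m\rceil$ bits restore universality. If it is held at $0.1$, binary is universal, but a sufficiently large alphabet lowers the exponent in Theorem 5.2 from about $8.4$ to about $4.4$.

## 6. Summary

For single point crossover, a fixed mutation rate and alphabets of polynomial size, we have determined when some coding lets the simple GA reproduce every polynomial search procedure at polynomial cost. At low mutation rates, binary strings can do whatever any alphabet can, up to a polynomial factor. In an intermediate range, alphabets above a critical power of the memory size keep this ability, while binary strings need superpolynomial time even on OneMax. At higher rates every such alphabet fails.

The boundary case $\beta=\beta_c$ remains open. So does the exact population exponent for the simple GA, since the upper bound in Theorem 5.2 uses a designed selection rule. Our construction also relies on a penalty term and very strong selection. We do not know how much of it survives under bounded selection pressure.
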